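# ChebFair: Local and Global Fairness from a Few Records per Client

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated classifier should treat sensitive groups alike at each client (*local fairness*) and in the whole population (*global fairness*). Existing methods enforce each local constraint on that client's own sample, so $n$ records per group leave an error of order $n^{-1/2}$. Two challenges follow. (**CH1**) *Small clients cannot measure their own disparity.* (**CH2**) *A server must optimize under constraints that nobody can evaluate.*

*For CH1*, we determine exactly how much other clients can help. With enough clients, one can match the accuracy of the best policy that is globally fair and $\delta$-fair at every client, while only a fraction $T_{\lfloor n/2\rfloor}(t)^{-2}$ of clients have disparity above $t\delta$. Here $T_k$ is the Chebyshev polynomial. This fraction does not depend on $\delta$, and no algorithm improves it. We also find the minimax error, up to constant factors, jointly in the numbers of clients and records, the class size and $\delta$. It falls to $\delta/n^2$ as the federation grows.

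*For CH2*, we give ChebFair, a polynomial-time post-processing protocol that uses only sums of client messages. The results cover demographic parity and equalized odds, and assume no similarity between clients.

## 1 Introduction

Federated learning (FL) lets many data holders train a model together. When the model makes decisions about people, two requirements arise. **Local fairness** bounds the disparity between sensitive groups at each client. **Global fairness** bounds it in the pooled population. Neither implies the other [3].

LoGoFair [1] treats both through a Lagrangian, with shared multipliers for the global constraints and private multipliers at each client. Its experiments show local fairness deteriorating as data are divided among more clients, which its authors attribute to smaller local samples. Yet a shortage of local data is the main reason to federate. This raises two challenges.

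**CH1: Small clients cannot measure their own disparity.** Checking a tolerance of $\delta=0.01$ takes on the order of $10^4$ records per group. Other clients may have unrelated distributions, so it is unclear whether their records help at all.

**CH2: Optimizing under constraints that nobody can evaluate.** Even if the pooled data contain enough information, an algorithm must extract it efficiently and without collecting the records.

For **CH1**, we use the fact that $n$ records give unbiased estimates of the first $n$ powers of a client's disparity. Averaging over clients removes the noise. All the local constraints can then be replaced by one population constraint of high degree, and we identify the best such constraint. For **CH2**, we show that this nonconvex constraint supplies valid cutting planes.

The contributions are as follows.

- We determine the exact fraction of clients that an accurate learner can make fair with $n$ records per group (Theorem 1).
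- We determine the minimax error for every federation size, including its logarithmic factors (Theorem 2).
- We give a polynomial-time federated post-processing protocol with both guarantees (Theorem 3).

## 2 Related Work

### 2.1 Group Fairness in Machine Learning

Hardt et al. [6] introduced post-processing for equalized odds. Finite-sample guarantees and lower bounds for one population appear in [7, 8]. The attainable precision there is the sampling error of the smallest group.

### 2.2 Fair Federated Learning

LoGoFair [1], FedFACT [2] and Duan et al. [4] optimize accuracy under both kinds of constraint. Each estimates a client's local constraint from that client's data. Yin et al. [5] give distribution-free guarantees for the pooled population, and Xue and Yu [9] study fairness under differential privacy. To our knowledge, no earlier distribution-free method controls local disparity below the sampling error of a single client while retaining optimal accuracy.

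### 2.3 Inference from Many Small Samples

The closest earlier idea is due to Kline and Walters [10]. They use a few applications per job to identify moments of employer discrimination and to bound the share of jobs that discriminate.

The law of many binomial parameters can be estimated in Wasserstein distance at rate $1/n$ or $1/\sqrt{n\log m}$, depending on the number $m$ of units [11, 12]. Related tail estimation and testing problems are studied in [13–15]. These works evaluate a fixed population of effects. We must choose the classifier, and we obtain the faster rates $1/n^2$ and $1/\sqrt{n\log^3m}$.

Unbiased polynomial estimation with a pilot sample, and lower bounds by moment matching, come from functional estimation [16–18]. Lemma 2 is a classical extremal property of Chebyshev polynomials [19]. The exponent $1/4$ in Theorem 2 is familiar from homogeneity testing. What is new here is the optimality theory for constrained learning and the affine certificate that makes it algorithmic.

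## 3 Preliminaries

### 3.1 Fairness Notion

A record $(X,A,Y)$ has a sensitive attribute $A\in\{-1,1\}$ and a label $Y\in\{0,1\}$. A criterion compares acceptance rates on pairs of *cells*, indexed by $(a,j)$.

- **Demographic parity (DP)** has the single index $j=1$, with cells $\{A=a\}$.
- **Equalized odds (EO)** has $j\in\{0,1\}$, with cells $\{A=a,Y=j\}$.

### 3.2 Fairness in a Population of Clients

A client $C$ is drawn from an unknown population $\Pi$. It has a record distribution $P_C$ and an observed descriptor $Z$. Both $X$ and $Z$ take values in standard Borel spaces.

The descriptor includes the cell proportions $p_{a,j}(C)>0$. It may also include metadata or a previously trained local model. The pooled proportions $p_{a,j}=\mathbb E\,p_{a,j}(C)$ are known and are at least a fixed $p_{\min}\le1/6$. Unless indicated otherwise, implied constants depend only on $p_{\min}$.

A *policy* $h(X,A,Z)\in[0,1]$ gives the probability of predicting 1. Let $r_{a,j}(h,C)$ be its mean on cell $(a,j)$ at client $C$. Its risk is $R(h)=\mathbb E|h-Y|$. Its local and global disparities are

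$$D_j(h,C)=\sum_a a\,r_{a,j}(h,C),\qquad G_j(h)=\sum_a a\,\frac{\mathbb E[p_{a,j}(C)\,r_{a,j}(h,C)]}{p_{a,j}}.$$

**Definition 1 (Benchmark and error).** Fix tolerances $\delta,\delta_g\ge0$. A policy is *fair* if, for every $j$, $|D_j(h,C)|\le\delta$ almost surely and $|G_j(h)|\le\delta_g$. For a class $\mathcal F$ containing the constant $1/2$, let $\mathrm{OPT}$ be the infimum of $R$ over its fair members. Put

$$V_j(h)=\mathbb E\big(|D_j(h,C)|-\delta\big)_+,\qquad \mathrm{err}(h)=\max_j\max\{R(h)-\mathrm{OPT},\ V_j(h),\ |G_j(h)|-\delta_g\}.$$

If $Z$ determines $P_C$ and $\mathcal F$ contains all policies, $\mathrm{OPT}$ is the risk of the Bayes optimal federated fair classifier of [1]. This holds, for example, when clients differ only in their group proportions. Our theorems do not assume it.

The data come from $m$ independent clients, each holding $n\ge2$ independent records from each cell. A *learner* maps these data to a policy, which need not belong to $\mathcal F$. The policy is evaluated at a fresh client.

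An *adaptive learner* may also use the fresh client's $n$ records per cell, and its performance is averaged over those records. This covers methods that fit local multipliers.

## 4 ChebFair

### 4.1 Overview

Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind. They satisfy

$$T_k(v)^2-1=(v^2-1)U_{k-1}(v)^2.\tag{1}$$

Write $x$ for a client's disparity under the current policy $h$, and $y$ for its disparity under a competitor $f$. Define

$$\Gamma(x,y)=U_{k-1}(x/\delta)^2\,\frac{2xy-x^2-\delta^2}{\delta^2}.\tag{2}$$

This polynomial has three useful properties.

1. By (1), $\Gamma(x,x)=T_k(x/\delta)^2-1$. This grows rapidly once $|x|>\delta$.
2. It is affine in $y$, and it is nonpositive whenever $|y|\le\delta$. Thus, if $\mathbb E\,\Gamma(x,x)>0$, its population average separates $h$ from every fair policy.
3. Its total degree is $2k$, so $2k$ records per cell estimate it without bias.

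In fact, $\Gamma$ is a Lagrangian for the two local constraints:

$$\Gamma(x,y)=\sum_{s=\pm1}\mu_s(x)(sy-\delta),\qquad \mu_s(x)=\frac{(1+sx/\delta)^2U_{k-1}(x/\delta)^2}{2\delta}.$$

The multipliers are prescribed polynomials, so no client has to fit them. Their estimates may be negative, since only their means must be nonnegative.

### 4.2 The Exact Limit of Local Fairness

**Theorem 1 (Chebyshev law).** *Let $\delta>0$ and $k=\lfloor n/2\rfloor$, and let $\mathcal F$ contain all policies. The following hold for both DP and EO.*

*(a) For every $\tau>0$ there is a learner such that, for every $\Pi$, with probability tending to one as $m\to\infty$,*

$$R(\hat h)\le \mathrm{OPT}+\tau,\qquad |G_j(\hat h)|\le\delta_g+\tau,\qquad \Pi\big(|D_j(\hat h,C)|\ge t\delta\big)\le\frac{1+\tau}{T_k(t)^2}\tag{3}$$

*for all $j$ and all $t>1$.*

*(b) Let $1<t<1/(4\delta)$ and $\alpha>0$. There are $\tau>0$ and populations $\Pi_0,\Pi_1$ with the following property. For every $m$, any adaptive learner with $\mathbb ER(\hat h)\le\mathrm{OPT}+\tau$ under $\Pi_0$ satisfies*

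$$\mathbb P\big(|D_1(\hat h,C)|\ge t\delta\big)\ge T_k(t)^{-2}-\alpha\qquad\text{under }\Pi_1.$$

The proof is in **Appendix B**.

**Remark.** Suppose at most a fraction $\beta$ of clients may exceed $t\delta$. Up to rounding, the necessary and sufficient number of records per cell is

$$n=\frac{2\operatorname{arccosh}(\beta^{-1/2})}{\operatorname{arccosh}t}\sim\frac{\log(4/\beta)}{\sqrt{2(t-1)}}\qquad(\beta\to0,\ t\to1).$$

Checking the same margin at a single client takes at least order $\delta^{-2}(t-1)^{-2}$ records.

### 4.3 The Minimax Rate

For an integer $1\le d\le m$, set

$$M=\frac md,\quad L=\log(eM),\quad w=\min\Big\{\delta,\sqrt{L/n}\Big\},\quad \Lambda=\log\frac{eL}{nw^2},\quad \kappa=\max\Big\{1,\min\Big\{n,\frac L\Lambda\Big\}\Big\}.$$

Take $\kappa=1$ if $\delta=0$. Up to constants, $\kappa$ is the largest polynomial degree that the federation can estimate. Define

$$\boxed{\ \varepsilon=\sqrt{\frac dm}+\frac1{\sqrt n}\Big(\frac dm\Big)^{1/4}+\frac w{\kappa^2}\ }\tag{4}$$

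**Theorem 2 (Minimax error).** *Let $0\le\delta\le1/5$. The following hold for both DP and EO.*

*(a) For every $\mathcal F$ with $|\mathcal F|\le4^d$, there is a learner such that, for every $\Pi$, $\mathrm{err}(\hat h)\lesssim\varepsilon$ with probability at least $1-e^{-d}$.*

*(b) For some such $\mathcal F$, every learner has $\sup_\Pi\mathbb E\,\mathrm{err}(\hat h)\gtrsim\varepsilon$. For adaptive learners, the same bound holds with the first term of (4) omitted.*

The proof is in **Appendix C**. When $d\ge\log m$, the failure probability is at most $\varepsilon$, so the minimax expected error is $\Theta(\varepsilon)$.

### 4.4 Federated Post-Processing Procedure

Fix any map from $(X,A,Z)$ to $B$ bins. For example, a bin may record a quantized black-box score, the group and a client type. A post-processor assigns an acceptance probability to each bin, so $\mathcal F=[0,1]^B$.

In each round of ChebFair, the server broadcasts a candidate. The clients return affine estimates of the risk, the global disparities and the local Lagrangians. The server uses their sums to cut its search region.

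**Theorem 3 (Efficient post-processing).** *Let $\mathcal F=[0,1]^B$, $\delta\le1/5$ and $d=\lceil B\log(em)\rceil\le m$. ChebFair uses $O(B^2\log(em))$ rounds, $O(B)$ real numbers per client per round, and polynomially many arithmetic operations. With probability at least $1-e^{-d}$, it achieves $\mathrm{err}(\hat h)\lesssim\varepsilon$.*

*If $\delta>0$ and it is run with (2) for $k=\lfloor n/2\rfloor$, it instead achieves (3) with $\tau=O_{n,\delta}(\sqrt{d/m})$, with the same probability.*

The algorithm and proof are in **Appendix D**. The lower-bound class of Theorem 2 fits in $4d$ bins, so the first guarantee is optimal up to replacing $B$ by $B\log(em)$.

## 5 Discussion

**RQ1: How few records can suffice?** With $2,4,6$ or $8$ records per cell, the optimal fraction of clients above twice the tolerance is $1/4$, $1/49$, $1/676$ or $1/9409$, respectively. These values hold for every $0<\delta<1/8$.

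**RQ2: What do more clients buy?** Theorem 2 gives the following orders.

| Regime | Error |
|---|---|
| $d=m$, even for adaptive learners | at least $n^{-1/2}$ |
| $m\ge dn^2$ and $n\delta^2\ge L$ | $n^{-1/2}L^{-3/2}$ |
| $m\ge dn^2$ and $\delta=0$ | $n^{-1/2}(d/m)^{1/4}$ |
| $m\to\infty$ | $\delta/n^2$ |

The first row covers a client working alone. It also covers benchmarks with as many free choices as there are clients. The $n^{-1/2}$ barrier therefore belongs to unrestricted personalization, and heterogeneity alone does not impose it.

**RQ3: What if the benchmark is unfair at a few clients?** The sharp results compare with policies that are fair almost everywhere. The degree-two certificate needs less. By (7) below, it competes with every globally fair policy in $\mathcal F$ whose root-mean-square local disparity is at most $\delta$. Its error and root-mean-square disparity are then $O(\delta+M^{-1/2}+n^{-1/2}M^{-1/4})$.

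## 6 Conclusion

A federation can enforce local fairness at a precision that none of its clients can measure. We determined the exact limit of this effect and its finite-sample rate, and gave an efficient protocol.

The guarantees concern the distribution of client disparities, since Theorem 1(b) rules out a guarantee for every client. Reaching $\delta/n^2$ requires a number of clients at least exponential in $n$, whereas the gain at $\delta=0$ is polynomial in $m$. The constants in Theorems 2 and 3 are not optimized, and we report no experiments.

## Appendix A: Estimators and Examples

### A.1 Unbiased Estimators

Fix $j$. Let $W_i(h)$ be the value of $h$ on the $i$-th record of cell $(1,j)$, minus its value on the $i$-th record of cell $(-1,j)$. Given $C$, these variables are i.i.d. in $[-1,1]$ with mean $D_j(h,C)$. They are linear in $h$.

Products over distinct indices estimate monomials without bias. Hence every polynomial of total degree at most $n$ in $D_j(h,C)$ and $D_j(f,C)$ has a bounded unbiased estimator.

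Weighting cell averages by the known proportions, and averaging over clients, gives unbiased estimators $\hat R$ and $\hat G_j$. They are affine in the policy. Each client's contribution is bounded by $1/p_{\min}$.

**Lemma 1.** *Let $W_1,\dots,W_N$ be i.i.d. with mean $u$ and variance $\sigma^2\le1$. The average of $\prod_{l\in S}W_l$ over all $i$-element sets $S$ has second moment at most $(u^2+i/N)^i$.*

*Proof.* Let $S,S'$ be independent uniform $i$-sets, and let $o=|S\cap S'|$. The second moment equals

$$\mathbb E\big[(u^2+\sigma^2)^{o}u^{2(i-o)}\big]=\sum_l\mathbb E\binom ol\sigma^{2l}u^{2(i-l)}.$$

Now use $\mathbb E\binom ol\le\binom il(i/N)^l$. ∎

### A.2 Hard Examples

**Lemma 2.** *For $k\ge1$ and $t>1$, there are probability measures $\nu_0$ on $[-1,1]$ and $\nu_1$ on $[-1,1]\cup\{t\}$ with equal moments through order $2k$, such that $\nu_1(\{t\})=T_k(t)^{-2}$.*

*Proof.* Take the $k+1$ points of $[-1,1]$ where $T_k^2=1$, the $k$ zeros between them, and $t$. The divided difference on these $2k+2$ points annihilates polynomials of degree at most $2k$. Its coefficients alternate in sign, so they are positive exactly at $t$ and at the zeros.

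The positive and negative parts have equal mass. Normalize them to obtain $\nu_1$ and $\nu_0$. Integrating $T_k^2$ against both gives $\nu_1(\{t\})T_k(t)^2=1$. ∎

For $|\theta|\le1/4$, define a client law $P_\theta$ with binary $X$ and equally likely groups. Let $X\sim\mathrm{Bern}(1/2+\theta)$ in cell $(1,1)$, and $X\sim\mathrm{Bern}(1/2)$ in cell $(-1,1)$.

- For DP, set $Y=X$.
- For EO, set $\mathbb P(Y=1\mid A)=1/3$, and let $X=0$ whenever $Y=0$.

The cell proportions do not depend on $\theta$. A client's data therefore depend on $\theta$ only through $n$ Bernoulli variables.

Let $h_0(X,A)=X$. At each of the four values of $(X,A)$, the joint probability of the label $X$ exceeds that of the other label by at least $1/24$. Hence every classifier $h$ satisfies

$$\frac{\|h-h_0\|_\infty}{24}\le R_\theta(h)-R_\theta(h_0)\le\|h-h_0\|_\infty,\qquad |D_1(h)-\theta|\le2\|h-h_0\|_\infty.\tag{5}$$

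Moreover, $D_1(h)$ is affine in $\theta$, with slope $h(1,1)-h(0,1)$. For EO, $D_0(h_0)=0$.

## Appendix B: Proof of Theorem 1

**1) Attainability.** Enumerate the rational-valued simple policies over a countable generating algebra. They are dense among all policies in $L^1(Q)$, for every finite measure $Q$.

Take $Q$ to be the sum, over cells, of the law of $(X,A,Z)$ for a record from that cell at a random client. The functionals

$$R(h),\qquad G_j(h),\qquad \Phi_j(h)=\mathbb E\,T_k(D_j(h,C)/\delta)^2$$

are Lipschitz in $L^1(Q)$. Every fair policy has $\Phi_j\le1$. Thus some enumerated policy satisfies $R\le\mathrm{OPT}+\tau/2$, $|G_j|\le\delta_g+\tau/2$ and $\Phi_j\le1+\tau/2$.

Since $2k\le n$, each functional has a bounded unbiased estimator. By Hoeffding's inequality and a union bound, all estimates for the first $m$ policies are within $\tau/4$ of their means, with probability tending to one.

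Among these policies, minimize $\hat R$ subject to $|\hat G_j|\le\delta_g+3\tau/4$ and $\hat\Phi_j\le1+3\tau/4$. For large $m$, the policy found above is eligible on this event. The output then satisfies the first two bounds in (3), and has $\Phi_j\le1+\tau$. Since $T_k^2$ is even and increasing on $[1,\infty)$, Markov's inequality gives the third bound.

**2) Optimality.** Choose $t'>t$ with $t'\delta\le1/4$ and $T_k(t')^{-2}\ge T_k(t)^{-2}-\alpha/2$. Apply Lemma 2 at $t'$. Under $\Pi_i$, draw $u\sim\nu_i$ and give the client the law $P_\theta$, where $\theta=\pm\delta u$ with an independent uniform sign. The descriptor is constant.

The two laws of $\theta$ have equal moments through order $2k+1\ge n$. The observed data, including the fresh client's records, therefore have the same law under $\Pi_0$ and $\Pi_1$.

Under $\Pi_0$, the policy $h_0$ is fair, because $|\theta|\le\delta$ and $\mathbb E\theta=0$. By (5), $\mathbb E\|\hat h-h_0\|_\infty\le24\tau$. The same bound then holds under $\Pi_1$.

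For small enough $\tau$, Markov's inequality gives $2\|\hat h-h_0\|_\infty\le(t'-t)\delta$ with probability at least $1-\alpha/2$. Under $\Pi_1$, we also have $|\theta|=t'\delta$ with probability $T_k(t')^{-2}$. When both events occur, (5) gives $|D_1|\ge t\delta$. ∎

## Appendix C: Proof of Theorem 2

**Proof sketch.** For the upper bound, we use polynomial multipliers only near the boundary of the fair interval, which controls their variance. For the lower bound, we place nearly indistinguishable populations in $d$ independent blocks.

We repeatedly use the following consequences of (4):

$$M\varepsilon^2\ge1,\qquad nM\varepsilon^2\ge\sqrt M.\tag{6}$$

### C.1 A Certificate with Small Variance

**Lemma 3.** *Fix $j$, and let $b=K M\varepsilon$ for a sufficiently large constant $K$. There is a statistic $\xi(h,f)$ of one client's records that is affine in $f$ and satisfies $|\xi|\le b$. Conditionally on the client, with $x=D_j(h,C)$ and $y=D_j(f,C)$, it satisfies*

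$$\mathbb E\big[\xi(h,f)+\xi(h,f)^2/b\big]\le O(\varepsilon)\quad\text{if }|y|\le\delta,\tag{F}$$

$$\mathbb E\big[\xi(h,h)-\xi(h,h)^2/b\big]\ge\tfrac12(|x|-\delta)_+-O(\varepsilon).\tag{D}$$

*Proof.* If $n<6$ or $\delta=0$, set $J=0$. Otherwise put

$$N=\lfloor n/3\rfloor,\qquad \rho=\sqrt{8L/N},\qquad r=\min\{\delta,\rho\},$$

and let $J$ be the largest integer with $2J\le N$ and $(12\rho/r)^{4J}\le M^{1/6}$. Here $r\le7w$ and $\log(12\rho/r)\le5\Lambda$. In all cases, therefore, $J\le L$ and $\kappa\lesssim J+1$.

**1) The case $J=0$.** Here $\kappa=O(1)$, and we claim that $\delta\lesssim\varepsilon$. If $w=\delta$, this follows from (4). Otherwise $\Lambda=1$ and $L<n$, so $L=\kappa=O(1)$ and $\varepsilon\gtrsim1$.

Define

$$\xi(h,f)=\frac1{\varepsilon\,n(n-1)}\sum_{i\ne l}W_i(h)\big(2W_l(f)-W_l(h)\big).$$

Its mean is $(2xy-x^2)/\varepsilon$, and $|\xi|\le3/\varepsilon\le b$.

In terms of the sample means, $|\varepsilon\xi|\le2|\bar x(2\bar y-\bar x)|+6/n$. Also $\mathbb E\bar x^4\lesssim x^4+n^{-2}$, and likewise for $\bar y$. Thus $\mathbb E\xi^2\lesssim(x^2+y^2+n^{-2})/\varepsilon^2$.

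By (6), for large $K$ we get $\mathbb E\xi^2/b\le(x^2+y^2)/(4\varepsilon)+\varepsilon$. Consequently, for all $x,y$,

$$\text{left side of (F)}\le\frac{2y^2}{\varepsilon}+\varepsilon,\qquad \text{left side of (D)}\ge\frac{x^2}{2\varepsilon}-\varepsilon.\tag{7}$$

Both claims follow, since $\delta\lesssim\varepsilon$ and $x^2/(2\varepsilon)\ge|x|-\varepsilon/2$. Note that (7) holds for any $\varepsilon$ satisfying (6).

**2) Construction for $J\ge1$.** For $s=\pm1$, let

$$v_s=1+\frac{sx-\delta}r,\qquad g(v)=\frac{(v+1)^2U_{J-1}(v)^2}{4J^2}.$$

Then $g\ge0$ everywhere, and $g\ge1$ on $[1,\infty)$. By (1),

$$(v-1)g(v)=\frac{(v+1)(T_J(v)^2-1)}{4J^2}.\tag{8}$$

Take three disjoint batches of $N$ indices.

- From the first, compute the mean $\bar x$ of the $W_i(h)$.
- From the second, compute the unbiased estimator $\hat g_s$ of $g(v_s)$, using the averages of Lemma 1 for the variables $sW_i(h)-\delta+r$.
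- From the third, compute the mean $\bar y$ of the $W_i(f)$.

Obtain $\tilde g_s$ by clipping $\hat g_s$ to $[-\sqrt M,\sqrt M]$ and then adding $2M^{-1/3}$. Let $I=[-\delta-\rho,\delta+\rho]$ if $\delta\le\rho$, and $I=[\delta-\rho,\delta+\rho]$ otherwise. Set

$$\mu_s=\tilde g_s\mathbf 1\{s\bar x\in I\}+\mathbf 1\{s\bar x>\delta+\rho\},\qquad \xi=\sum_{s=\pm1}\mu_s(s\bar y-\delta).$$

Taking $K\ge16$ gives $b\ge16\sqrt M\ge|\xi|$.

**3) Moments.** Put $\pi_s=\mathbb P(s\bar x\in I)$ and $\pi'_s=\mathbb P(s\bar x>\delta+\rho)$. By Hoeffding's inequality, a deviation of $\bar x$ by $\rho$ in a given direction has probability at most $M^{-4}$. Call $s$ *near* if $sx$ is within distance $\rho$ of $I$. If $s$ is not near, then $\pi_s\le M^{-4}$.

Suppose $s$ is near. Then $|rv_s|\le3\rho$. Since $2J/N\le\rho^2$, Lemma 1 bounds the $L^2$ norm of the estimator of $v_s^i$ by $(4\rho/r)^{2J}$, for every $i\le2J$.

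The recurrence $U_{i+1}=2vU_i-U_{i-1}$ shows that the absolute coefficients of $g$ sum to at most $9^J$. Hence $\mathbb E\hat g_s^2\le(12\rho/r)^{4J}\le M^{1/6}$. Clipping changes the mean by at most $\mathbb E\hat g_s^2/\sqrt M\le M^{-1/3}$. Therefore

$$M^{-1/3}\le\mathbb E\tilde g_s-g(v_s)\le3M^{-1/3},\qquad \mathbb E\tilde g_s^2\le4M^{1/6}\le4\sqrt M\,\mathbb E\tilde g_s.\tag{9}$$

Write $u_s=sy-\delta$. Independence of the batches gives

$$\mathbb E\xi=\sum_su_s\,\mathbb E\mu_s,\qquad \mathbb E\xi^2\le2\sum_s(u_s^2+1/N)\,\mathbb E\mu_s^2.$$

We always have $\mathbb E\mu_s^2\lesssim M^{1/6}$. By (6), the $1/N$ terms thus contribute $O(\varepsilon)$ after division by $b$. For a sign that is not near, the terms containing $\pi_s$ contribute $O(M^{-3})$.

Up to $O(\varepsilon)$, the left side of (F) is therefore at most $E_+$, and that of (D) is at least $E_-$, where

$$E_\pm=\sum_{s\text{ near}}\pi_s\Big(u_s\mathbb E\tilde g_s\pm\frac{2u_s^2\,\mathbb E\tilde g_s^2}b\Big)+\sum_s\pi'_s\Big(u_s\pm\frac{2u_s^2}b\Big).$$

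**4) Proof of (F).** Here $-2\le u_s\le0$. By (9) and $b\ge16\sqrt M$, every bracket in $E_+$ is nonpositive.

**5) Proof of (D).** Now $y=x$, so $u_s=r(v_s-1)$. For near $s$ we have $|u_s|\le4\rho$. By (9), (4) and (6), replacing its bracket by $u_sg(v_s)$ costs

$$O\big(\rho M^{-1/3}+\rho^2M^{1/6}/b\big)=O(\varepsilon).$$

We claim that

$$\sum_{s\text{ near}}\pi_su_sg(v_s)\ge\sum_{s\text{ near}}\pi_s(u_s)_+-\frac r{J^2}.\tag{10}$$

If $\delta>\rho$, a near sign has $v_s\in[-1,3]$. For $v_s\le1$, (8) gives $u_sg(v_s)\ge-r/(2J^2)$. For $v_s\ge1$, we have $u_sg(v_s)\ge u_s$. This proves (10) in this case.

If $\delta\le\rho$, then $I$ is symmetric. Both signs are near or neither is, $\pi_1=\pi_{-1}$, and $v_s=sx/\delta$. By (8),

$$\sum_su_sg(v_s)=\frac{\delta\,(T_J(x/\delta)^2-1)}{2J^2}.$$

This is always at least $-\delta/(2J^2)$. For $|x|\ge\delta$ it is at least $|x|-\delta$, because $T_J^2$ is convex on $[1,\infty)$ with derivative $2J^2$ at 1. Thus (10) holds again.

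In the second sum of $E_-$, a term with $u_s\le0$ has $\pi'_s\le M^{-4}$. A term with $u_s>0$ is at least $\pi'_su_s/2$, and in that case $\pi_s+\pi'_s\ge1-M^{-4}$. Combining these facts with (10) and $r/J^2\lesssim w/\kappa^2$ proves (D). ∎

### C.2 Upper Bound

Let $S_j(h,f)$ be the average of $\xi(h,f)$ over the $m$ clients.

**Lemma 4.** *Let $\log|\mathcal H|=O(d)$, and fix a fair policy $f^*$. There is $\tau\asymp\varepsilon$, with $\tau\ge\varepsilon$ and independent of $\Pi$ and $f^*$, for which the following holds with probability at least $1-e^{-d}$. For all $h\in\mathcal H\cup\{f^*\}$ and all $j$,*

$$S_j(h,f^*)\le\tau,\qquad S_j(h,h)\ge\tfrac12V_j(h)-\tau,\qquad |\hat R(h)-R(h)|\le\tau,\qquad|\hat G_j(h)-G_j(h)|\le\tau.$$

*Proof.* For $|z|\le1$, we have $e^z\le1+z+z^2$. Averaging (F) over the client gives $\mathbb E e^{\xi(h,f^*)/b}\le e^{O(\varepsilon)/b}$. Hence

$$\mathbb P\big(S_j(h,f^*)>O(\varepsilon)+bz/m\big)\le e^{-z}\qquad(z>0).$$

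The same argument applied to $-\xi(h,h)$, using (D), gives the second bound. Take $z$ to be a large multiple of $d$, so that $bz/m=O(\varepsilon)$. Hoeffding's inequality handles $\hat R$ and $\hat G_j$. A union bound completes the proof. ∎

Say that $h$ *passes* if $S_j(h,h)\le2\tau$ and $|\hat G_j(h)|\le\delta_g+2\tau$ for all $j$. On the event of Lemma 4, a passing policy has $V_j\le6\tau$ and $|G_j|\le\delta_g+3\tau$.

Take $\mathcal H=\mathcal F$, and let $f^*$ be its best fair member. Then $f^*$ passes. The passing policy with least $\hat R$ therefore has risk at most $\mathrm{OPT}+2\tau$. This proves part (a).

### C.3 Lower Bound

**1) Blocks.** The descriptor contains a uniform label in $\{1,\dots,d\}$, called the block. It also contains a uniform sign that indicates whether the two groups have been swapped. We describe all laws and classifiers after undoing this observed swap.

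In each block, a member of $\mathcal F$ uses one of four rules: $h_0$, $1-h_0$, $1/2$, or a rule $h_1$ defined in step 2. (If $\delta=0$, let $h_1=h_0$.) The random swap makes $G_j=0$ for every member of $\mathcal F$.

Independently declare each block *bad* with probability $q=10^{-4}$, and *good* otherwise. Clients have laws $P_\theta$, where the law of $\theta$ depends on the type of the block. Suppose that two conditions hold for some $\zeta,\Delta>0$.

- (i) The rule $h_0$ is locally fair in good blocks. One of the four rules is locally fair in bad blocks and lies within $8\zeta$ of $h_0$.
- (ii) Conditioning on the type of the fresh client's block,
$$\mathbb P(\|\hat h-h_0\|_\infty>\zeta\mid\text{good})+\mathbb P(|D_1(\hat h)|\ge\delta+\Delta/4\mid\text{bad})\ge1/4.$$

Call the first probability $p$. If $p\ge1/8$, then (5) and (i) give expected excess risk at least $(1-q)\zeta/192-8q\zeta\ge\zeta/400$. Otherwise $\mathbb EV_1\ge q\Delta/32$. In either case, some assignment of block types has $\mathbb E\,\mathrm{err}\gtrsim\min\{\zeta,\Delta\}$.

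**2) The term $w/\kappa^2$.** Assume $\delta>0$. Let $J=\lceil24\kappa\rceil$ and $t=\cosh(1/(2J))$, so that $T_J(t)^2\le2$. Take $\nu_0,\nu_1$ from Lemma 2 with $k=J$. Set $\theta=\delta+w(u-1)/2$, with $u\sim\nu_0$ in good blocks and $u\sim\nu_1$ in bad blocks. Put

$$\Delta=\frac{w(t-1)}2\in\Big[\frac w{16J^2},\frac w8\Big],\qquad\zeta=\frac\Delta4.$$

Good blocks have $\theta\in[0,\delta]$. Bad blocks have $\theta\in[0,\delta+\Delta]\subset[0,1/4]$, and $\theta=\delta+\Delta$ with probability at least $1/2$.

Let $h_1$ equal $h_0$, except that $h_1(0,-1)=2\Delta$. Then $D_1(h_1)=\theta-\Delta$. For EO, also $|D_0(h_1)|=2\Delta\le\delta$. Thus (i) holds.

Let $\mathrm{TV}$ be the total variation distance between one client's records in a good block and in a bad block. Expand both likelihoods in the orthonormal product basis of $\mathrm{Bern}(1/2+\theta_0)^{n}$, where $\theta_0=\delta-w/2$.

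A basis function of degree $i$ has coefficient $\mathbb E(\theta-\theta_0)^i/\sigma^i$, where $\sigma^2=1/4-\theta_0^2\ge1/6$. These coefficients agree for $i\le2J$, and $|\theta-\theta_0|\le w$. Cauchy–Schwarz gives

$$\mathrm{TV}^2\le\sum_{2J<i\le n}\binom ni(6w^2)^i\le\sum_{2J<i\le n}\Big(\frac{17nw^2}i\Big)^i.$$

If $\kappa=n$, the sum is empty. Otherwise $J\ge24L/\Lambda$. Since $nw^2=eLe^{-\Lambda}$, each base is at most $\Lambda e^{-\Lambda}\le e^{-\Lambda/2}$. As $\Lambda\ge1$, we obtain $\mathrm{TV}^2\le2e^{-24L}$.

Fix the fresh client's block and the types of all other blocks. Changing the type of this block changes the law of all observed data by at most $(m/d+1)\mathrm{TV}\le1/4$.

In a bad block, the events $\|\hat h-h_0\|_\infty\le\zeta$ and $\theta=\delta+\Delta$ therefore occur together with probability at least $1/4-p$. By (5), they imply $D_1\ge\delta+\Delta/2$. This proves (ii), and gives the lower bound $\Omega(w/\kappa^2)$.

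**3) The term $n^{-1/2}M^{-1/4}$.** Now let $\Delta=n^{-1/2}M^{-1/4}/20$.

Suppose first that $\delta>\Delta/4$. Then $z=w/\Delta\ge1/4$, and $\Lambda\ge L/2-2\log z$. If $\log z\le L/8$, then $\kappa\le4$. Otherwise $w/\kappa^2\ge\Delta e^{L/8}/L^2$. In both cases $w/\kappa^2\gtrsim\Delta$, so step 2 suffices.

Suppose instead that $\delta\le\Delta/4$. Take $\theta=0$ in good blocks, and $\theta$ uniform on $\{\pm\Delta\}$ in bad blocks. Condition (i) holds with $\zeta=1/4$ and the constant rule.

The $\chi^2$ divergence of a bad client's records from a good client's records is

$$\tfrac12\big[(1+4\Delta^2)^n+(1-4\Delta^2)^n\big]-1\le(4n\Delta^2)^2=10^{-4}/M.$$

Changing one block thus contributes at most $10^{-4}$ to the KL divergence of the training data. Conditionally on either sign of the fresh client's $\theta$, its records contribute at most $4n\Delta^2\le10^{-2}$. By Pinsker's inequality, the law of $\hat h$ given either sign is within $1/4$ of its law in a good block.

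If $\|\hat h-h_0\|_\infty\le1/4$, the slope of $D_1(\hat h)$ in $\theta$ is at least $1/2$. At least one sign then gives $|D_1|\ge\Delta/2\ge\delta+\Delta/4$. The second probability in (ii) is therefore at least $(1-p)/2-1/4$. This proves (ii), and gives the lower bound $\Omega(\Delta)$.

Steps 2 and 3 apply to adaptive learners.

**4) The term $M^{-1/2}$.** Use a different population, in which $Y$ and $A$ are independent and uniform. Give each block an independent uniform sign $\omega$, and let $\gamma=M^{-1/2}/8$. A client has $X=Y$ on all its records with probability $1/2+\omega\gamma$, and $X=1-Y$ otherwise. Both $h_0$ and $1-h_0$ have zero disparity, so $\mathrm{OPT}=1/2-\gamma$.

Changing one block's sign changes the training data by KL divergence at most $4M\gamma^2/(1/4-\gamma^2)\le4/15$. The total variation distance is thus at most $1/2$.

If a policy disagrees with $X$ with probability $u$ in that block, its excess risks there under the two signs are $2\gamma u$ and $2\gamma(1-u)$. Its average excess risk is therefore at least $\gamma/2$.

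The largest of the three lower bounds is $\Omega(\varepsilon)$, which proves part (b). ∎

## Appendix D: Algorithm and Analysis

### D.1 Algorithm

The functions $S_j(h,\cdot)$, $\hat G_j$ and $\hat R$ are affine, and they are bounded on the cube by $b'=\max\{b,1/p_{\min}\}$. They are therefore $2b'$-Lipschitz in the supremum norm.

Let $\eta=1/\lceil4b'/\varepsilon\rceil$, and let $\mathcal H$ be the grid of mesh $\eta$ in the cube. Since $1/\eta=O(m)$, we have $\log|\mathcal H|=O(d)$. Take $\tau$ from Lemma 4.

**Algorithm 1 (ChebFair).** Start with the ball circumscribing $[0,1]^B$. Repeat the following until the current ellipsoid has volume below $\eta^B$.

1. If its center $z$ lies outside the cube, cut through $z$ parallel to a violated facet, and go to step 5.
2. Round $z$ to $h\in\mathcal H$ and broadcast $h$. Average the clients' coefficients to obtain $S_j(h,\cdot)$, $\hat G_j$ and $\hat R$.
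3. If $h$ does not pass, choose $\varphi$ among the functions $S_j(h,\cdot)$ and $\pm\hat G_j-\delta_g$ such that $\varphi(h)>2\tau$. Keep $\{\varphi\le\varphi(z)\}$.
4. If $h$ passes, record it and keep $\{\hat R\le\hat R(z)\}$.
5. Replace the ellipsoid by the smallest one containing the retained half.

Stop early if a cutting function is constant. Return the recorded policy with least $\hat R$, or $1/2$ if none was recorded.

### D.2 Proof of Theorem 3

**Efficiency.** A central cut multiplies the volume by at most $e^{-1/(2B+2)}$ [20]. There are thus $O(B^2\log(em))$ rounds. Each affine function has $B+1$ coefficients. The averages in Lemma 1 are normalized elementary symmetric polynomials, which take $O(n^2)$ operations to compute. The server needs only sums of client messages.

**Correctness.** The fair members of the cube form a nonempty compact set. Let $f^*$ minimize $R$ on this set, and work on the event of Lemma 4. That event covers the whole grid, so the data may be reused in every round.

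Let $Q$ be the set of points of the cube within $\eta$ of $f^*$. Its volume is at least $\eta^B$. Moving by $\eta$ changes each of our affine functions by at most $\tau/2$.

In step 3, we have $\varphi(f^*)\le\tau$. Hence $\varphi\le3\tau/2<\varphi(z)$ on $Q$. This cut is nonconstant and retains $Q$. Step 1 also retains $Q$.

When the volume falls below $\eta^B$, some $f\in Q$ must therefore have been removed in step 4. In that round $\hat R(z)<\hat R(f)$, so the recorded policy satisfies $\hat R(h)\le\hat R(f^*)+\tau$. The same inequality holds if the algorithm stops because $\hat R$ is constant.

The output thus passes and has risk at most $\mathrm{OPT}+3\tau$. Hence $\mathrm{err}(\hat h)\le6\tau$.

**The exact law.** Replace $\xi$ by the unbiased estimator of (2) with $k=\lfloor n/2\rfloor$. This estimator is affine in $f$ and is bounded by a constant depending only on $n$ and $\delta$. In the definition of the grid, use that constant in place of $b$, and $\sqrt{d/m}$ in place of $\varepsilon$.

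By Hoeffding's inequality and the properties in Section 4.1, Lemma 4 holds with $\tau=O_{n,\delta}(\sqrt{d/m})$ and with $\Phi_j(h)-1$ in place of $V_j(h)/2$. The preceding argument is otherwise unchanged, and it gives $\Phi_j(\hat h)\le1+3\tau$. Markov's inequality yields (3), with $3\tau$ in place of $\tau$. ∎
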